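# The Regret–Communication Tradeoff of Online Vertical Federated Learning with Finite Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *online vertical federated learning* (OVFL), several *secondary users* (SUs) and a *fusion center* (FC) learn a joint spectrum detector by exchanging embeddings in place of raw data. The original regret guarantee assumes convexity in all model parameters, which split neural networks generally violate. We determine what is achievable without convexity, for bounded losses, finite label sets, finite classes of heads and feature extractors, and data streams fixed in advance.

For quantized embeddings, the minimax regret per round over all interactive $B$-bit protocols follows an explicit staircase in $B$. Its heights are *synergies*: the most that a head can gain over a constant decision when each embedding alone is independent of the label. Its steps occur at dual shattering numbers of the extractor classes. The characterization is exact up to an additive $\varepsilon$ in regret per round and a factor $O(\Lambda^3)$ in $B$, where $\Lambda$ is the logarithm of the number of models. It holds for $T=\Omega(\Lambda)$ rounds and $B=\Omega(T+\Lambda^3)$, with constants depending on $\varepsilon$ and on the numbers of SUs, labels and embedding symbols.

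For arbitrary embedding spaces we obtain a dichotomy. If no head has positive synergy, regret $O(\sqrt{\Lambda T})$ is achievable with $O(\log^2T)$ bits per round. Otherwise, even when each SU only selects one of $N$ features, regret is linear unless $\Omega(N)$ bits are sent.

## I. Introduction

In *cooperative spectrum sensing* (CSS), SUs at different locations help an FC decide whether *primary users* (PUs) are active. *Vertical federated learning* (VFL) suits this task because each SU sees a different part of the same sample. Each SU learns a feature extractor, and the FC learns a head that combines the resulting embeddings. The hope is to match centralized training while sending far less than the raw data.

Wang and Xu [1] formulated the online version of this problem. They proved a regret bound of $O(\sqrt T+T\rho)$, where $\rho$ bounds the gradient error caused by quantization. Their proof requires the loss to be jointly convex in the parameters of the head and all extractors, whereas their experiments use multilayer networks on both sides. This leaves a basic question open: which split architectures can be learned with little communication, and how much is lost for the others?

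Short embeddings do not settle the question. A trained detector may need only one bit from each SU. During training, however, the SUs must discover which of their candidate extractors work well *together*, and an extractor that is useless alone may be valuable with the right partner. We show that this effect determines the linear term of the minimax regret.

Throughout, the loss is bounded, the label set and model classes are finite, and the stream is fixed in advance. Our contributions are as follows.

1. We define the synergy $\sigma(g)$ of a head $g$. For arbitrary extractors and embedding spaces, we give a protocol with regret $\sigma(g)T+O(K\sqrt{\Lambda T})$ against every model with head $g$, where $K$ is the number of SUs. For a fixed label set, each SU sends $O(\log^2T)$ bits per round (Theorem 1).
2. We prove a lower bound against all interactive protocols (Theorem 2). When each SU selects among $N$ features, it shows that the coefficient of $T$ above is optimal for every budget $o(N)$.
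3. For quantized embeddings, we characterize the tradeoff for *each given* collection of heads and extractors (Theorem 3). The precision is an additive $\varepsilon$ in regret per round and a factor $O(\Lambda^3)$ in the budget, once $T=\Omega(\Lambda)$ and $B=\Omega(T+\Lambda^3)$. We evaluate the answer for the classical counting rules of CSS.

These results concern communication. The protocols keep a weight for every model, and we do not claim computational efficiency.

Section II reviews related work, and Section III gives the model. Section IV presents the protocol, and Section V states the regret bounds. Section VI treats examples, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Cooperative Spectrum Sensing

Hard-decision CSS combines one-bit reports by the OR, AND or $j$-out-of-$K$ rule [2]. Nguyen, Wainwright and Jordan [3] learn local quantizers and a fusion rule from training data. We also charge for the communication used during learning.

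### B. Vertical Federated Learning and Communication

Compressed embeddings are analyzed for stationarity in [4] and for convex regret in [1]. Lower bounds for split features are known for particular estimation problems, including correlation [5] and sparse covariance [6]. The dual VC dimension governs the cost of describing an input well enough to evaluate a class of Boolean functions [7], [8]. Our result shows when learning needs such a description, and how much regret its absence causes.

Our lower bound uses the direct-sum method for set disjointness [9]. Distributions with matching marginals play a similar role in the sketching dichotomy for constraint satisfaction [10]. Lemma 1 extends the disambiguation argument of Alon, Hanneke, Holzman and Moran [11] to lists of symbols.

### C. Online Collaborative Prediction

The closest positive result is due to Collina et al. [12]. Their parties exchange predictions, with communication independent of the feature dimension, and compete with a joint class under a *weak learning condition*. The condition asks that some local model beat a constant whenever a joint model does. It generalizes a condition of Globus-Harris et al. [13], who characterize when multicalibration implies Bayes optimality.

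Synergy measures the failure of such a condition, and Theorem 1 belongs to this line of work. To our knowledge, the exact linear term, its optimality among all protocols, and the characterization for each given extractor class are new.

The protocol borrows several tools. It bounds excess loss by calibration tests [14], hedges forecasts against weighted tests [15], [16], uses cutting-plane certificates [17], and updates on a random round of each block [18].

## III. System Model

There are $K\ge2$ SUs. SU $k$ has an input set $X_k$, an embedding set $A_k$, and a class $H_k$ of extractors $h:X_k\to A_k$. We discard symbols of $A_k$ that no extractor outputs. Write $\mathcal A=\prod_kA_k$.

The FC has a class $\mathcal G$ of heads $g:\mathcal A\to\mathcal P$, where $\mathcal P$ is the decision set. A model is a tuple
$$\Theta=(g,h_1,\dots,h_K)\in\mathcal M=\mathcal G\times H_1\times\dots\times H_K .$$
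The label set $Y$ describes the PU states. Let $\mathcal Q$ be the probability simplex on $Y$, with vertices $e_y$.

**Assumption 1.** The set $Y$ has finite size $M\ge2$, and the loss is $\ell:\mathcal P\times Y\to[0,1]$. For every $q\in\mathcal Q$, some decision $p(q)$ minimizes $\mathbb E_{y\sim q}\ell(p,y)$.

**Assumption 2.** The class $\mathcal M$ is finite, and we put $\Lambda=\max\{1,\ln|\mathcal M|\}$. The stream $(x_1^t,\dots,x_K^t,y^t)_{t\le T}$ is arbitrary but fixed in advance.

In round $t$, SU $k$ observes $x_k^t$. The SUs communicate, the FC announces $p^t\in\mathcal P$, and $y^t$ is revealed to everyone. More communication may follow.

Bits are written on a common board. The speaking order and stopping times depend only on the board, revealed labels and public coins. An SU's bits may also depend on its private coins and all its observations so far. The FC has no observations of its own and uses public coins. A *$B$-bit protocol* writes at most $B$ bits in total on every run.

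Let $F_t(\Theta)=\ell\big(g(h_1(x_1^t),\dots,h_K(x_K^t)),y^t\big)$. Define
$$\mathrm{Reg}_T(\Theta)=\mathbb E\sum_{t=1}^T\ell(p^t,y^t)-\sum_{t=1}^TF_t(\Theta),\qquad
R(T,B)=\inf_{B\text{-bit protocols}}\ \sup_{\text{streams}}\ \max_{\Theta}\ \mathrm{Reg}_T(\Theta).$$
Unlike [1], which evaluates the unquantized current model, we charge for the decision that the FC actually makes. That decision need not come from a model in $\mathcal M$.

Two quantities determine $R(T,B)$. A *box* is a product $S=\prod_kS_k$ of nonempty sets $S_k\subseteq A_k$.

**Definition 1 (synergy).** A finitely supported law of $(a,y)$ on $S\times Y$ is *blind* if each $a_k$, taken alone, is independent of $y$. The synergy of $g$ on $S$ is
$$\sigma(g,S)=\sup_{\text{blind laws}}\Big[\min_{p\in\mathcal P}\mathbb E\,\ell(p,y)-\mathbb E\,\ell(g(a),y)\Big].$$
We write $\sigma(g)=\sigma(g,\mathcal A)$.

**Definition 2 (free sets).** A nonempty set $S_k\subseteq A_k$ is *$n$-free* if there are $h_{k,1},\dots,h_{k,n}\in H_k$ such that every word in $S_k^n$ equals $(h_{k,1}(x),\dots,h_{k,n}(x))$ for some $x\in X_k$.

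Repeated extractors are allowed, so singletons are always $n$-free. For one-bit embeddings, $\{0,1\}$ is $n$-free exactly when $n$ is at most the dual VC dimension of $H_k$. Finally, define the nonincreasing staircase
$$\Delta(n)=\sup\{\sigma(g,S):\ g\in\mathcal G,\ \text{every }S_k\text{ is }n\text{-free}\}.\tag{1}$$

## IV. Online Learning with Local Tests

The FC forms a forecast $q^t\in\mathcal Q$ and decides $p(q^t)$. Each party searches for evidence that the forecasts are biased. The FC is party $0$, and every party $k=0,\dots,K$ keeps a distribution $w_k$ on $\mathcal M$.

The parameters are an accuracy $\delta\in(0,1)$ and a number of blocks $U\le T$. Set
$$L=\lceil T/U\rceil,\quad \eta=\sqrt{\Lambda/(2U)},\quad J=\lceil3M\ln(1/\delta)\rceil,\quad m=\lceil\delta^{-2}\ln(2JM)\rceil .$$
Each block has $L$ slots, and slots after round $T$ are empty. The protocol has a *direct version* for arbitrary embeddings and a *list version* for quantized ones.

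> **Algorithm 1.** Initialize every $w_k$ to the uniform distribution. For each block:
>
> 1. Publicly draw a uniform slot $\tau$ of the block, independently of everything else.
> 2. In the list version, each party $k$ publishes $J$ groups of $m$ independent samples from $w_k$.
> 3. In each round $t$, the FC obtains a distribution $\lambda$ from Lemma 3, draws $q^t\sim\lambda$, and decides $p(q^t)$.
> 4. At the end of the block, if $\tau\le T$, each party applies the update (4). In the list version, the SUs first publish their list tables for round $\tau$.

*1) List Computation.* SU $k$ assigns each extractor a list $S_k(h,x)$ containing $h(x)$. The direct version uses $S_k(h,x)=A_k$. The list version has an additional parameter $n\ge1$ and uses the following lemma.

**Lemma 1.** Suppose $|A_k|\le\alpha$. There are $n$-free lists $S_k(h,x)\ni h(x)$ such that, for every $x$, the entire table $(S_k(h,x))_{h\in H_k}$ has a self-delimiting description of at most $c_\alpha n\Lambda^2$ bits. The constant $c_\alpha$ depends only on $\alpha$.

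In round $t$, the embeddings of a model $\Theta$ lie in the box $S^t(\Theta)=\prod_kS_k(h_k,x_k^t)$.

*2) Test Construction.* Any advantage of a head beyond its synergy can be split into terms that involve one embedding each.

**Lemma 2.** For every head $g$, box $S$ and $q\in\mathcal Q$, there are a vector $\phi_0\in[-1,1]^Y$ and maps $\phi_k:S_k\to[-1,1]^Y$ such that, for all $a\in S$ and $y\in Y$,
$$\ell(p(q),y)-\ell(g(a),y)\le\sigma(g,S)+\Big\langle\phi_0+\sum_{k=1}^K\phi_k(a_k),\ e_y-q\Big\rangle.\tag{2}$$

Fix one choice for each $(g,S,q)$. Using the choice for $(g,S^t(\Theta),q)$, define the tests $z_0^t(\Theta,q)=\phi_0$ and $z_k^t(\Theta,q)=\phi_k(h_k(x_k^t))$. Their weighted sum is
$$s^t(q)=\sum_{k=0}^K\sum_{\Theta\in\mathcal M}w_k(\Theta)\,z_k^t(\Theta,q).\tag{3}$$

*3) Forecast Selection.* The FC needs only a few approximate values of $s^t$.

**Lemma 3.** There is a deterministic rule that makes at most $J$ adaptive queries $q_j\in\mathcal Q$ and has the following property. For any answers $\hat s_j\in[-G,G]^Y$, it returns a distribution $\lambda$ on its queries with
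$$\sum_j\lambda_j\langle\hat s_j,e_y-q_j\rangle\le2G\delta\qquad\text{for all }y\in Y.$$

In the direct version, each SU answers query $j$ with its own term of $s^t(q_j)$, rounded within $[-1,1]$ to accuracy $\delta$ in every coordinate. The FC adds these answers to its own term to obtain $\hat s_j$.

In the list version, SU $k$ sends one message before the decision. It contains $h_k(x_k^t)$ and $S_k(h_k,x_k^t)$ for each of the $(K+1)Jm$ published models. The FC obtains $\hat s_j$ from (3) at $q=q_j$, replacing each $w_k$ by the empirical distribution of party $k$'s $j$th group.

*4) Weight Updating.* Put $u_k^t(\Theta)=\langle z_k^t(\Theta,q^t),e_{y^t}-q^t\rangle\in[-2,2]$. The update is
$$w_k(\Theta)\ \leftarrow\ \frac{w_k(\Theta)\exp(\eta u_k^\tau(\Theta))}{\sum_{\Theta'}w_k(\Theta')\exp(\eta u_k^\tau(\Theta'))}.\tag{4}$$
Party $k$ can compute it from its own observation and public information.

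## V. Regret Analysis

Assumptions 1 and 2 apply throughout. We first allow arbitrary embedding sets and then turn to quantized embeddings.

### A. Arbitrary Embeddings

**Theorem 1.** For $T\ge2$, the direct version with $U=T$ and $\delta=1/T$ uses $O(M^2\log^2T)$ bits per SU per round. For every model $\Theta$ with head $g$,
$$\mathrm{Reg}_T(\Theta)\le\sigma(g)\,T+(K+1)\big(\sqrt{8\Lambda T}+4\big).$$

*Proof.* See Appendix D.

The communication is independent of the raw data and the model classes. Neither convexity nor continuity is needed. The next theorem shows when the linear term is unavoidable.

**Theorem 2.** For all $T,n\ge1$ and $B\ge0$,
$$R(T,B)\ge\Big(\Delta(n)-\sqrt{KB/n}\Big)T .$$

*Proof.* See Appendix E.

The hard streams are i.i.d., so the obstruction is present even in a stationary environment.

Call the extractors *$N$-selectors* if $X_k=A_k^N$ and $H_k$ consists of the $N$ coordinate maps. For example, each SU may choose one of $N$ subband measurements.

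**Corollary 1 (dichotomy).** Fix $K$, the loss and $\mathcal G$, and put $\sigma^*=\max_{g\in\mathcal G}\sigma(g)$.

1. If $\sigma^*\le0$, then for all finite extractor classes, regret $O(K\sqrt{\Lambda T})$ is achievable with $O(M^2\log^2T)$ bits per SU per round.
2. If $\sigma^*>0$, then for $N$-selectors, $R(T,B)\ge\sigma^*T/2$ whenever $B\le(\sigma^*)^2N/(4K)$.

In either case, for $N$-selectors, $R(T,B)/T\to\sigma^*$ as $T\to\infty$, provided that $\log N=o(T)$, $T\log^2T=o(B)$ and $B=o(N)$.

*Proof.* For $N$-selectors, each $A_k$ is $N$-free. Hence $\Delta(N)=\sigma^*$, while $\Lambda=O(1+\log N)$. Apply Theorems 1 and 2. ∎

With pooled data, exponential weights has regret $O(\sqrt{\Lambda T})$ in both cases. The failure in the second case is therefore caused by the communication limit.

### B. Quantized Embeddings

A particular extractor class may be much easier than the selectors. Our main theorem accounts for this.

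**Assumption 3.** Every $A_k$ has at most $\alpha$ symbols.

**Theorem 3.** Under Assumptions 1–3, for every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon,K,M,\alpha)$ such that, whenever $T\ge C\Lambda$ and $B\ge C(T+\Lambda^3)$,
$$\boxed{\ \Delta\big(\lceil CB\rceil\big)-\varepsilon\ \le\ \frac{R(T,B)}{T}\ \le\ \Delta\Big(\Big\lfloor\frac{B}{C\Lambda^3}\Big\rfloor\Big)+\varepsilon\ }$$
The list version of Algorithm 1 attains the upper bound. For fixed $\alpha$, the constant $C$ is polynomial in $K$, $M$ and $1/\varepsilon$.

*Proof.* See Appendix F.

To see what this says about small regret, let $D$ be the largest $n$ with $\Delta(n)>0$, or $0$ if there is none. This number is finite, because only singletons are $n$-free for $n>\max_k|H_k|$.

For $T\ge C\Lambda$, regret $\varepsilon T$ is achievable with $C(T+(D+1)\Lambda^3)$ bits. Conversely, suppose $D\ge1$, and let $\gamma$ be the smallest positive value of $\sigma(g,S)$. This value depends only on the heads and the loss. By Theorem 2, regret at most $\gamma T/2$ requires at least $\gamma^2D/(4K)$ bits.

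Theorem 3 is most informative when the steps of $\Delta$ lie far beyond $\Lambda^3$. For selectors they can be exponential in $\Lambda$. For a dense network with more parameters than input coordinates, the factor $\Lambda^3$ makes the characterization coarse.

## VI. Results for Common Fusion Rules

A function on a box is *additive* if it has the form $\sum_kf_k(a_k)$.

**Proposition 1.**

1. If each $A_k$ is convex and $a\mapsto\ell(g(a),y)$ is convex for every $y$, then $\sigma(g)\le0$.
2. For detection loss, meaning $\mathcal P=Y=\{0,1\}$ and $\ell(p,y)=\mathbf 1[p\ne y]$, every finite box satisfies
$$\sigma(g,S)=\min_{f\text{ additive}}\ \max_{a\in S}|g(a)-f(a)|.$$
3. Take detection loss, $A_k=\{0,1\}$, and the single head $g(a)=\mathbf 1[\sum_ka_k\ge j]$ with $1\le j\le K$. Let $r$ be the number of classes $H_k$ with dual VC dimension at least $n$. Then $\Delta(n)=0$ if $r=0$, and otherwise
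$$\Delta(n)=\frac12\left(1-\frac1{\min\{r,\ \max(j,K-j+1)\}}\right).$$

*Proof.* See Appendix G.

**Impact of the head.** Convexity in the embeddings suffices for $O(\sqrt{\Lambda T})$ regret, however nonconvex the extractors are. This covers affine heads with bounded convex losses.

One hidden layer can change the answer completely. Take $K=2$, binary embeddings and labels, $\mathcal P=[0,1]$, and squared loss. Two ReLU units compute $g(a)=|a_1-a_2|$. Uniform independent bits with $y=g(a)$ form a blind law, so $\sigma(g)\ge1/4$. For $N$-selectors and $B=o(N)$, the minimax regret is therefore at least $(1/4-o(1))T$. Ignoring the data and always predicting $1/2$ already guarantees $T/4$.

**Impact of the extractors.** Consider four SUs and the OR rule, with dual VC dimensions $d_1\ge d_2\ge d_3\ge d_4$. The staircase is as follows.

| Range of $n$ | $n\le d_4$ | $d_4<n\le d_3$ | $d_3<n\le d_2$ | $n>d_2$ |
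|---|---|---|---|---|
| $\Delta(n)$ | $3/8$ | $1/3$ | $1/4$ | $0$ |

Thus $D=d_2$. Within the precision of Theorem 3, the second richest SU sets the cost of matching centralized learning.

## VII. Conclusion

For finite model classes, finite label sets and bounded losses, two quantities govern the linear regret term of quantized OVFL. The synergies of the heads give the possible levels, and the free sets of the extractors give the budget at which each level is reached. For arbitrary embeddings, nonpositive synergy is exactly the condition for sublinear regret with communication independent of the extractor classes.

Several questions remain. We do not know how far the factor $\Lambda^3$ can be reduced, or whether the exponential dependence of our constant $c_\alpha$ on $\alpha$ is necessary. Infinite classes and computationally efficient protocols also require further work.

## Appendix A. Proof of Lemma 1

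Drop the index $k$. Identify an input $x$ with its pattern $(h(x))_{h\in H}$, and let $\mathcal F$ be the set of all patterns. Call a nonempty set $S\subseteq A$ *bad* if it is not $n$-free. Every bad set has at least two elements.

For $V\subseteq\mathcal F$ and bad $S$, let $\nu_S(V)$ count the sets $I\subseteq H$ such that the restrictions of $V$ to $I$ include all of $S^I$. This count is monotone in $V$, and $\nu_S(\emptyset)=0$. For nonempty $V$, the empty set is counted and every counted set has fewer than $n$ elements. Hence
$$1\le\nu_S(V)\le(|H|+1)^n.\tag{5}$$

Write $V_{h,a}=\{f\in V:f(h)=a\}$. We claim that
$$\sum_{a\in S}\nu_S(V_{h,a})\le(|S|-1)\,\nu_S(V).\tag{6}$$
Split $\nu_S(V)=\nu'+\nu''$, where $\nu'$ counts the sets without $h$ and $\nu''$ those with $h$. A set $I$ counted for some $V_{h,a}$ omits $h$, since $|S|\ge2$, and is also counted for $V$. If $I$ is counted for every $a\in S$, then $I\cup\{h\}$ is counted for $V$ as well. The left side of (6) is therefore at most $(|S|-1)\nu'+\nu''$, which proves the claim.

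For nonempty $V$, define
$$\Gamma(V,h)=\{a\in A:\ \nu_S(V_{h,a})>(1-1/\alpha)\,\nu_S(V)\text{ for every bad }S\}.$$
If this set were bad, taking it as $S$ would contradict (6), because $|S|(1-1/\alpha)\ge|S|-1$. So it is empty or $n$-free.

The encoder starts with $V=\mathcal F$ and scans $H$ in a fixed order.

- If $h(x)\in\Gamma(V,h)$, it sets $S(h,x)=\Gamma(V,h)$.
- Otherwise it records $(h,h(x))$, sets $S(h,x)=\{h(x)\}$, and replaces $V$ by $V_{h,h(x)}$.

Every list is $n$-free and contains $h(x)$. Given the records, a decoder can repeat the scan and recover all lists.

The pattern of $x$ always remains in $V$. Each record multiplies $\prod_{S\text{ bad}}\nu_S(V)$ by at most $1-1/\alpha$. By (5), there are at most $\alpha2^\alpha n\ln(|H|+1)$ records. Each takes $\lceil\log_2(\alpha|H|)\rceil$ bits and a continuation bit, and one more bit ends the message. Since $\ln|H|\le\Lambda$, the total is at most $c_\alpha n\Lambda^2$. ∎

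## Appendix B. Proof of Lemma 2

First suppose $S$ is finite. Put $c(a,y)=\ell(g(a),y)$ and $\beta=\mathbb E_{y\sim q}\ell(p(q),y)$.

Consider the linear program that minimizes $\sum_{y:q_y>0}q_y\mathbb E_{\pi_y}c(a,y)$. Its variables are distributions $\pi_y$ on $S$ and $\mu_k$ on $S_k$. Its constraints say that the $k$th marginal of every $\pi_y$ equals $\mu_k$. Every feasible point defines a blind law, so the optimal value $W$ satisfies $W\ge\beta-\sigma(g,S)$.

Dualize the marginal constraints with multipliers $q_yv_k(a_k,y)$. Linear programming duality gives functions $v_k$ with
$$W=\sum_{y}q_y\min_{a}\Big[c(a,y)-\sum_kv_k(a_k,y)\Big]+\sum_k\min_{a_k}\sum_yq_yv_k(a_k,y),$$
where the sums are over $q_y>0$. For each such $y$, add the first minimum to $v_1(\cdot,y)$. For $q_y=0$, set all $v_k(\cdot,y)=0$. Then $v(a,y)=\sum_kv_k(a_k,y)$ satisfies
$$v(a,y)\le c(a,y),\qquad\langle v(a,\cdot),q\rangle\ge\beta-\sigma(g,S)\qquad\text{for all }a,y.\tag{7}$$

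To bound the multipliers, we use the standard $c$-transform of optimal transport. For $k=1,\dots,K$ in turn, replace $v_k(a_k,y)$ by
$$\min_{a_{-k}}\Big[c(a,y)-\sum_{i\ne k}v_i(a_i,y)\Big].$$
The replacement is pointwise no smaller and preserves $v\le c$, so (7) still holds. Since $c\in[0,1]$, the new $v_k(\cdot,y)$ has oscillation at most $1$.

After the last replacement, each $y$ has a point $a^y$ with $v(a^y,y)=c(a^y,y)$. Define
$$\phi_0(y)=\ell(p(q),y)-c(a^y,y),\qquad\phi_k(a_k)(y)=v_k(a_k^y,y)-v_k(a_k,y).$$
All these values lie in $[-1,1]$, and $\phi_0+\sum_k\phi_k(a_k)=\ell(p(q),\cdot)-v(a,\cdot)$. By (7), the $y$th coordinate of this vector is at least the left side of (2), and its inner product with $q$ is at most $\sigma(g,S)$. This proves (2).

For infinite $S$, regard the values of all $\phi_k$ as a point in a product of copies of $[-1,1]$, which is compact. Each inequality (2) defines a closed subset. Finitely many inequalities involve only a finite sub-box $S'$, and they can be satisfied because $\sigma(g,S')\le\sigma(g,S)$. Compactness gives a point satisfying all of them. ∎

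## Appendix C. Proof of Lemma 3

We use Grünbaum's theorem [19]: a hyperplane through the centroid of a convex body leaves at least a $1/e$ fraction of its volume on each side. Volumes are taken in the $(M-1)$-dimensional affine hull of $\mathcal Q$.

Start with $Q_0=\mathcal Q$, and let $q_j$ be the centroid of $Q_{j-1}$. If all coordinates of $\hat s_j$ are equal, then $\langle\hat s_j,e_y-q_j\rangle=0$ for all $y$, and we return the point mass at $q_j$. Otherwise put
$$Q_j=\{q\in Q_{j-1}:\langle\hat s_j,q-q_j\rangle\ge0\}.$$
After $J$ cuts, $\mathrm{vol}(Q_J)/\mathrm{vol}(\mathcal Q)\le(1-1/e)^J<\delta^{M-1}$.

For any $q\in\mathcal Q$, the set $(1-\delta)q+\delta\mathcal Q$ has relative volume $\delta^{M-1}$. It therefore contains a point $q'\notin Q_J$. Some $j$ then has $\langle\hat s_j,q'-q_j\rangle<0$, and so
$$\langle\hat s_j,q-q_j\rangle<\langle\hat s_j,q-q'\rangle\le2G\delta.$$
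Thus $\max_{q}\min_j\langle\hat s_j,q-q_j\rangle\le2G\delta$. The minimax theorem for the matrix with entries $\langle\hat s_j,e_y-q_j\rangle$ gives $\lambda$. ∎

## Appendix D. Proof of Theorem 1

We first analyze both versions together. Suppose that in every round
$$\mathbb E\max_j\|\hat s_j-s^t(q_j)\|_\infty\le(K+1)\delta.\tag{8}$$
We show that, for every model $\Theta$ with head $g$,
$$\mathrm{Reg}_T(\Theta)\le\sum_{t=1}^T\sigma(g,S^t(\Theta))+(K+1)\big(4\delta T+L\sqrt{8\Lambda U}\big).\tag{9}$$

Lemma 2 gives, on every run,
$$\ell(p^t,y^t)-F_t(\Theta)\le\sigma(g,S^t(\Theta))+\sum_{k=0}^Ku_k^t(\Theta).\tag{10}$$

Let $w_k^t$ be the weights in force at slot $t$, and put $u_k^t=0$ for $t>T$. Let $\tau_b$ be the slot chosen in block $b$. For any $U$ gain vectors with entries in $[-2,2]$, exponential weights has regret at most $\Lambda/\eta+2\eta U$ [20, Theorem 2.2]. Hence
$$\sum_{b=1}^U\big[u_k^{\tau_b}(\Theta)-\langle w_k^{\tau_b},u_k^{\tau_b}\rangle\big]\le\sqrt{8\Lambda U}.$$
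The weights, forecasts and gain vectors of block $b$ are jointly independent of $\tau_b$. Multiplying by $L$ and taking expectations gives
$$\mathbb E\sum_{t=1}^Tu_k^t(\Theta)\le\mathbb E\sum_{t=1}^T\langle w_k^t,u_k^t\rangle+L\sqrt{8\Lambda U}.\tag{11}$$

By (3), $\sum_k\langle w_k^t,u_k^t\rangle=\langle s^t(q^t),e_{y^t}-q^t\rangle$. Average this over $q^t\sim\lambda$. Lemma 3 with $G=K+1$, together with $\|e_y-q\|_1\le2$ and (8), yields
$$\mathbb E\sum_{k=0}^K\langle w_k^t,u_k^t\rangle\le2(K+1)\delta+2(K+1)\delta.\tag{12}$$
Combining (10)–(12) proves (9).

In the direct version the total rounding error is at most $K\delta$, so (8) holds. Substituting $S^t(\Theta)=\mathcal A$, $U=T$, $L=1$ and $\delta=1/T$ gives the stated regret. In each round, an SU answers at most $J=O(M\log T)$ queries with $M\lceil\log_2T\rceil$ bits each. The queries and forecasts cost nothing, since they are determined by the board and public coins. ∎

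## Appendix E. Proof of Theorem 2

Fix a $B$-bit protocol, a head $g$, a box $S$ of $n$-free sets, and a blind law $\pi$ on $S\times Y$. Let $q$ and $\mu_k$ be the marginals of $y$ and $a_k$. Let $h_{k,1},\dots,h_{k,n}$ witness that $S_k$ is $n$-free. For each word $z\in S_k^n$, fix an input $\xi_k(z)$ with $h_{k,j}(\xi_k(z))=z_j$ for all $j$.

**The streams.** SU $k$ receives $x_k^t=\xi_k(Z_{k,1}^t,\dots,Z_{k,n}^t)$. We use $n+1$ laws, each with i.i.d. rounds.

- Under $P_0$, all $Z_{k,j}^t\sim\mu_k$ and $y^t\sim q$ are independent.
- Under $P_i$, for $1\le i\le n$, the tuple $(Z_{1,i}^t,\dots,Z_{K,i}^t,y^t)$ has law $\pi$. All other variables remain independent, with the same marginals.

Under $P_i$, the model $(g,h_{1,i},\dots,h_{K,i})$ has expected total loss $T\,\mathbb E_\pi\ell(g(a),y)$. Under $P_0$, the decision $p^t$ is independent of $y^t$, so the protocol has expected total loss at least $T\min_p\mathbb E_\pi\ell(p,y)$. It remains to show that the protocol behaves almost identically under $P_0$ and a typical $P_i$.

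**The transcripts.** Condition on all labels and coins, which have the same law in every case. We keep the notation $P_i$ for the conditional laws. Write $Z_{k,j}=(Z_{k,j}^t)_{t\le T}$. Because $\pi$ is blind, each $Z_{k,j}$ still has law $\mu_k^{\otimes T}$ under every $P_i$.

The protocol is now deterministic. Its at most $2^B$ transcripts partition the inputs into rectangles $\mathcal R=\prod_k\mathcal R_k$, where $\mathcal R_k$ constrains only the variables of SU $k$. For a rectangle with $P_0(\mathcal R)>0$, define
$$r_{k,i}(z)=\frac{P_0(\mathcal R_k\mid Z_{k,i}=z)}{P_0(\mathcal R_k)},\qquad d_{k,i}=\mathbb E_{z\sim\mu_k^{\otimes T}}\big(1-r_{k,i}(z)\big)_+ .$$
By Bayes' rule, $d_{k,i}$ is the total variation distance between the laws of $Z_{k,i}$ under $P_0(\cdot\mid\mathcal R)$ and under $P_0$.

Under $P_i$, the SUs' variables are independent given $Z_{1,i},\dots,Z_{K,i}$. Therefore
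$$P_i(\mathcal R)=P_0(\mathcal R)\ \mathbb E_{P_i}\prod_kr_{k,i}(Z_{k,i}).$$
Nonnegative numbers satisfy $1-\prod_kr_k\le\sum_k(1-r_k)_+$. Each term of this sum involves only one marginal, so
$$\big(P_0(\mathcal R)-P_i(\mathcal R)\big)_+\le P_0(\mathcal R)\sum_kd_{k,i}.\tag{13}$$

The divergence of $P_0(\cdot\mid\mathcal R)$ from $P_0$ is $\ln(1/P_0(\mathcal R))$. Since $P_0$ is a product law, this is at least the sum of the divergences of the marginals. Pinsker's inequality and Cauchy–Schwarz give
$$2\sum_{k,i}d_{k,i}^2\le\ln\frac1{P_0(\mathcal R)},\qquad\frac1n\sum_{k,i}d_{k,i}\le\sqrt{\frac K{2n}\ln\frac1{P_0(\mathcal R)}}.$$
Let $\mathrm{TV}_i$ be the total variation distance between the transcript laws under $P_i$ and $P_0$. Sum (13) over rectangles and apply Jensen's inequality. The transcript has entropy at most $B\ln2$, so
$$\frac1n\sum_{i=1}^n\mathrm{TV}_i\le\sqrt{\frac{KB\ln2}{2n}}\le\sqrt{\frac{KB}n}.$$

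**The regret.** Given the labels and coins, the protocol's total loss is a function of the transcript with values in $[0,T]$. Remove the conditioning and draw $i$ uniformly. The expected regret against the best model is then at least
$$T\Big(\min_p\mathbb E_\pi\ell(p,y)-\mathbb E_\pi\ell(g(a),y)-\sqrt{KB/n}\Big).$$
Some fixed stream has at least this regret. Taking the supremum over $\pi$, $S$ and $g$ completes the proof. ∎

## Appendix F. Proof of Theorem 3

For $C\ge K/\varepsilon^2$, the lower bound is Theorem 2 with $n=\lceil CB\rceil$.

For the upper bound, run the list version with
$$n=\Big\lfloor\frac B{C\Lambda^3}\Big\rfloor\ge1,\qquad\delta=\frac\varepsilon{8(K+1)},\qquad U=\Big\lceil\frac{144(K+1)^2\Lambda}{\varepsilon^2}\Big\rceil.$$
Taking $C\ge145(K+1)^2/\varepsilon^2$ ensures $U\le T$.

**Estimation error.** Fix a round $t$ and a query index $j$. Condition on all randomness from earlier blocks and on groups $1,\dots,j-1$ of every party. Since the stream is fixed, this determines the weights and the query $q_j$ of round $t$. The $j$th groups remain independent samples from the weights.

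Each coordinate $X$ of $\hat s_j-s^t(q_j)$ is thus a sum of $(K+1)m$ independent centered variables, each lying in an interval of length $2/m$. Hoeffding's lemma gives
$$\mathbb E\,e^{\theta X}\le\exp\big(\theta^2(K+1)/(2m)\big)\qquad\text{for all real }\theta.$$
Set $X=0$ if query $j$ is not made. The bound then holds unconditionally. The maximal inequality for sub-Gaussian variables, which needs no independence, yields
$$\mathbb E\max_j\|\hat s_j-s^t(q_j)\|_\infty\le\sqrt{\frac{2(K+1)\ln(2JM)}m}\le(K+1)\delta.$$
This is (8), so (9) applies.

**Regret.** Every list is $n$-free, so $\sigma(g,S^t(\Theta))\le\Delta(n)$. Also $L\le2T/U$. Hence
$$\mathrm{Reg}_T(\Theta)\le\Delta(n)T+4(K+1)\delta T+6(K+1)T\sqrt{\Lambda/U}\le(\Delta(n)+\varepsilon)T.$$

**Communication.** Each round uses at most $K(K+1)Jm(\alpha+\lceil\log_2\alpha\rceil)$ bits. Each block uses at most $(K+1)Jm\lceil\log_2|\mathcal M|\rceil$ further bits for the samples and $Kc_\alpha n\Lambda^2$ for the list tables. There are $U=O(K^2\Lambda/\varepsilon^2)$ blocks.

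The total is therefore at most $C_0(T+n\Lambda^3)$, where $C_0$ depends only on $\varepsilon,K,M,\alpha$ and is polynomial in $1/\varepsilon,K,M$. For $C\ge2C_0$, both $C_0T$ and $C_0n\Lambda^3$ are at most $B/2$. ∎

## Appendix G. Proof of Proposition 1

**Part 1.** Under a blind law, the mean $\bar a=\mathbb E[a\mid y]$ lies in $\mathcal A$ and does not depend on $y$. Jensen's inequality gives
$$\mathbb E\,\ell(g(a),y)\ge\mathbb E\,\ell(g(\bar a),y)\ge\min_p\mathbb E\,\ell(p,y).$$

**Part 2.** A blind law is described by $\theta=\Pr[y=1]$ and two laws $\pi_0,\pi_1$ on $S$ with the same marginals. Put $G_y=\mathbb E_{\pi_y}g$. The gain in Definition 1 is
$$\min(\theta,1-\theta)-\theta(1-G_1)-(1-\theta)G_0\ \le\ \min(\theta,1-\theta)\,(G_1-G_0),$$
with equality at $\theta=1/2$. Since $\pi_0=\pi_1$ is allowed, it follows that $\sigma(g,S)=\max_{\pi_0,\pi_1}(G_1-G_0)/2\ge0$.

Each signed measure $(\pi_1-\pi_0)/2$ has $\ell_1$ norm at most $1$ and annihilates all additive functions. Conversely, every annihilating measure of norm $1$ has this form, as one sees by doubling its positive and negative parts. By $\ell_1$–$\ell_\infty$ duality, the maximum equals the distance from $g$ to the additive functions.

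**Part 3.** First consider the $i$-out-of-$r$ rule on $\{0,1\}^r$, where $1\le i\le r$, and put $\kappa=\max(i,r-i+1)$. The additive function
$$f(a)=\frac12+\frac{\sum_ka_k-i+1/2}{\kappa}$$
is everywhere within $(1-1/\kappa)/2$ of this rule.

For the reverse bound, fixing coordinates reduces the rule to an OR or an AND of $\kappa$ bits. These two cases are equivalent by complementation. For OR, let $\pi_1$ be uniform on the unit vectors. Let $\pi_0$ give probability $1/\kappa$ to the all-ones vector and the rest to zero. The marginals agree, and $G_1-G_0=1-1/\kappa$. Thus the synergy is exactly $(1-1/\kappa)/2$.

Synergy is monotone in the box. In (1) we may therefore leave all $r$ eligible coordinates unrestricted and fix the others. If $r=0$, the head is constant on the box and has synergy $0$. Otherwise its nonconstant restrictions are the $i$-out-of-$r$ rules with
$$\max(1,j-K+r)\le i\le\min(r,j).$$
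The largest $\kappa$ in this range is $\min\{r,\max(j,K-j+1)\}$, which gives the formula. ∎
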